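\documentclass[12pt]{article}

\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}
\newtheorem{definition}{Definition}

\DeclareMathOperator{\sech}{sech}
\DeclareMathOperator{\diag}{diag}
\newcommand{\bA}{\mathbf{A}}\newcommand{\bB}{\mathbf{B}}\newcommand{\bC}{\mathbf{C}}
\newcommand{\bD}{\mathbf{D}}\newcommand{\bE}{\mathbf{E}}\newcommand{\bF}{\mathbf{F}}
\newcommand{\bH}{\mathbf{H}}\newcommand{\bI}{\mathbf{I}}\newcommand{\bJ}{\mathbf{J}}
\newcommand{\bK}{\mathbf{K}}\newcommand{\bL}{\mathbf{L}}\newcommand{\bM}{\mathbf{M}}
\newcommand{\bP}{\mathbf{P}}\newcommand{\bQ}{\mathbf{Q}}\newcommand{\bR}{\mathbf{R}}
\newcommand{\bS}{\mathbf{S}}\newcommand{\bT}{\mathbf{T}}\newcommand{\bU}{\mathbf{U}}
\newcommand{\bV}{\mathbf{V}}\newcommand{\bW}{\mathbf{W}}\newcommand{\bX}{\mathbf{X}}
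\newcommand{\bZ}{\mathbf{Z}}\newcommand{\bDel}{\mathbf{\Delta}}

\title{Sharp Stability of Weakly Common Components in Riemannian Multi-resolution Analysis}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Riemannian multi-resolution analysis decomposes a sequence of diffusion operators by repeatedly taking geometric means and Riemannian differences. Shnitzer, Wu and Talmon showed that if two operators have $\epsilon$-close eigenbases, their eigenvectors are $O(\epsilon)$-pseudo-eigenvectors of the difference. That result requires a sufficiently small $\epsilon$, and its constant depends on spectral gaps, eigenvalue ratios and the smallest eigenvalue. For spectra in $[\kappa^{-1},1]$, we prove an operator norm bound $O(\epsilon+\kappa\epsilon^2)$ that holds for every $\epsilon$, has an absolute constant, and is optimal. We then treat the whole multi-resolution tree. The worst residual of an eigenvector, over all depths, has exact order $\min\{1,\kappa^{\alpha}\epsilon+\kappa\epsilon^2\}$, where $\alpha=(2-\sqrt2)/4$. If just one eigenvector is nearly shared, the exact order is $\min\{1,\sqrt\kappa\,\epsilon\}$ at every depth.
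\end{abstract}

\section{Introduction}

A time-series with an evolving geometry can be represented by a sequence $\bW_1,\bW_2,\ldots$ of symmetric positive-definite (SPD) diffusion operators \cite{CL}. Shnitzer, Wu and Talmon \cite{SWT} introduced a wavelet-like transform of such sequences, called Riemannian multi-resolution analysis (RMRA). Each consecutive pair is replaced by its geodesic midpoint $\bS$ and a tangent vector $\bF$, and the procedure is repeated on the midpoints. An operator at level $\ell$ thus depends on $2^\ell$ time frames.

The output is interpreted through shared eigenvectors. An eigenvector of both $\bW_1$ and $\bW_2$, with eigenvalues $a$ and $b$, is an eigenvector of $\bS$ with eigenvalue $\sqrt{ab}$ and of $\bF$ with eigenvalue $\frac12\sqrt{ab}\log(a/b)$. Measured operators share eigenvectors only approximately, and the main stability result of \cite{SWT}, Theorem~4, concerns this \emph{weakly common} case. Suppose that the two eigenvector matrices are at distance $\epsilon$, and that the ratios $\lambda_i^{(2)}/\lambda_i^{(1)}$ of corresponding eigenvalues lie in $[c^{-1},c]$ and have gaps $\gamma_i$. For sufficiently small $\epsilon$, the eigenvector equation for $\bF$ then holds up to a residual $O(\epsilon)$, with a constant that depends on
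\begin{equation}\label{eq:old}
\frac{\sqrt c\,\log c}{\min_i\Big(\gamma_i\sqrt{\lambda_i^{(1)}}\Big)} .
\end{equation}
The authors point out that this quantity can be large. Also, the theorem covers only the first level of the transform.

In this work, we remove the dependence on \eqref{eq:old} and analyze all levels. Let the eigenvalues lie in $[\kappa^{-1},1]$, and put
\begin{equation}\label{eq:alpha}
\alpha=\frac{2-\sqrt2}{4}=0.1464\ldots,\qquad \Gamma_\ell=\min\{2^{(\ell-1)/2},\kappa^\alpha\}.
\end{equation}
For $\kappa\ge16$, we determine the worst-case residuals of both $\bS$ and $\bF$ up to absolute constants:
\begin{center}
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{l|cc}
 & two operators & supremum over all levels\\ \hline
eigenbases within $\epsilon$ & $\min\{1,\epsilon+\kappa\epsilon^2\}$ & $\min\{1,\kappa^\alpha\epsilon+\kappa\epsilon^2\}$\\
one eigenvector within $\epsilon$ & $\min\{1,\sqrt\kappa\,\epsilon\}$ & $\min\{1,\sqrt\kappa\,\epsilon\}$
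\end{tabular}
\end{center}
The upper left entry is the setting of \cite[Theorem~4]{SWT}. There our bound holds in operator norm, and its linear term does not depend on the spectra at all. The second row needs no assumption on the other eigenvectors. All four entries are cases of one estimate (Theorem~\ref{thm:main}) and its converse (Theorem~\ref{thm:lower}). The exponent $\alpha$ arises from an extremal problem for the dyadic averages of the log-eigenvalues.

Section~\ref{sec:related} discusses earlier results, and Section~\ref{sec:prelim} fixes notation. Section~\ref{sec:rmra} bounds the operator tree by linear maps. Section~\ref{sec:toy} works out a $2\times2$ example. The theorems are stated and proved in Section~\ref{sec:analysis}, and Section~\ref{sec:conc} lists what remains open. Two auxiliary propositions are proved in the appendix.

\section{Related work}\label{sec:related}

\subsection{Common components of composite operators}

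The closest result besides \cite[Theorem~4]{SWT} is due to Katz, Lederman and Talmon \cite[Section~5.3]{KLT}. Under the same hypotheses, they obtain an $O(\epsilon)$ residual at every point of the geodesic from $\bW_1$ to $\bW_2$, with a constant depending on $c$ and on $1/\min_i(\gamma_i\lambda_i^{(1)})$. Theorem~\ref{thm:two} makes this constant absolute as well. The analysis of $\bF$ in \cite{SWT} also underlies the feature selection method of \cite{CSKT}. Arbel, Steinerberger and Talmon \cite{AST} study a converse question for the interpolation $\bA^{1-x}\bB^x$, deducing alignment of leading singular vectors and eigenvectors from nearly log-linear behavior of the norm. These results all concern two operators. We know of no earlier bound for weakly common components that is uniform in the depth of the tree.

For a single weakly common eigenvector, \cite[Theorem~3]{SWT} states a bound for $\bS$ that does not involve the smallest eigenvalue. Section~\ref{sec:toy} shows that this bound does not hold uniformly over SPD matrices, and Theorem~\ref{thm:one} gives an optimal replacement.

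\subsection{Matrix means}

The derivative and conditioning of the geometric mean of two matrices under general additive perturbations are studied in \cite{Ian,GM}. Our estimates use the additional structure of nearly aligned eigenvectors. Several of our tools are classical. Integral representations by harmonic means are due to Kubo and Ando \cite{KA}, and the parallel sum to Anderson and Duffin \cite{AD}. Proposition~\ref{prop:step} is an explicit tangent inequality for these concave means, and it rests on Choi's inequality; see \cite{Bha} for both topics. Proposition~\ref{prop:scalar} uses the special function method for martingale inequalities, which goes back to Burkholder \cite{Bur}. Proposition~\ref{prop:extremal} uses the standard exponential tilting of a random walk.

\section{Preliminaries}\label{sec:prelim}

We write $\|\cdot\|$ for the Euclidean and operator norms, $e_j$ for the coordinate vectors, $\preceq$ for the positive semi-definite order, and $\circ$ for the entrywise product. By the Schur product theorem, $\bZ\mapsto\bM\circ\bZ$ preserves $\preceq$ whenever $\bM\succeq0$. The constants implied by $\gtrsim$ and $\asymp$ are absolute.

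\subsection{Riemannian composite operators}

For $N\times N$ SPD matrices $\bA,\bB$ and $0<p<1$, the operators of \cite{SWT} are
\begin{align*}
\bS_p&=\bA\#_p\bB=\bA^{1/2}(\bA^{-1/2}\bB\bA^{-1/2})^p\bA^{1/2},\\
\bF_p&=\mathrm{Log}_{\bS_p}(\bA)=\bS_p^{1/2}\log(\bS_p^{-1/2}\bA\bS_p^{-1/2})\bS_p^{1/2}.
\end{align*}
The subscript is dropped when $p=1/2$. The first formula shows that $(\bA\#\bB)^{-1}=\bA^{-1}\#\bB^{-1}$.

\subsection{Mixtures of harmonic means}

For $0<u<1$ and a finite signed measure $\nu$ on $(0,1)$, with total variation $|\nu|$, define
\[
\bH_u(\bA,\bB)=\big((1-u)\bA^{-1}+u\bB^{-1}\big)^{-1},\qquad
\bC_\nu(\bA,\bB)=\int\bH_u(\bA,\bB)\,d\nu(u).
\]
By Proposition~\ref{prop:forms} in the appendix, there are a probability measure $\beta_p$ and a signed measure $\nu_p$ such that
\begin{equation}\label{eq:forms}
\bS_p=\bC_{\beta_p}(\bA,\bB),\qquad \bF_p=-p\,\partial_p\bS_p=\bC_{\nu_p}(\bA,\bB),\qquad |\nu_p|\le\frac{\pi p}{\sin\pi p}.
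\end{equation}
We state our upper bounds for a general $\nu$. They apply to $\bS$ with $|\nu|=1$ and to $\bF$ with $|\nu|\le\pi/2$. By integration, it suffices to prove them for $\bH_u$, uniformly in $u$.

All these operations commute with orthogonal conjugation. If $\bA,\bB\preceq\bI$, then $0\prec\bH_u(\bA,\bB)\preceq\bI$, and hence $0\prec\bA\#\bB\preceq\bI$.

\section{Riemannian Multi-resolution Analysis}\label{sec:rmra}

\subsection{The operator tree}

Fix a level $\ell\ge1$, put $n=2^{\ell-1}$, and consider SPD matrices
\[
\bW_t=\bU_t\bL_t\bU_t^\top\preceq\bI,\qquad \bL_t=\diag(\lambda_1^{(t)},\ldots,\lambda_N^{(t)}),\qquad t=1,\ldots,2n,
\]
where $\bU_t=[\psi_1^{(t)},\ldots,\psi_N^{(t)}]$ is orthogonal. The eigenvalues need not be ordered or distinct.

The nodes of the tree are the dyadic blocks $v$ of the root $r=\{1,\ldots,2n\}$. The two halves of $v$ are denoted by $v'$ and $v''$. Set $\bS_{\{t\}}=\bW_t$ and $\bS_v=\bS_{v'}\#\bS_{v''}$, and let
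\[
\bC_\nu^{(\ell)}=\bC_\nu(\bS_{r'},\bS_{r''}).
\]
The choices $\nu=\beta_{1/2}$ and $\nu=\nu_{1/2}$ give the operators $\bS^{(\ell)}$ and $\bF^{(\ell)}$ of \cite[Algorithm~2]{SWT}.

Applied to the $\bL_t$, the same recursion gives diagonal matrices $\bL_v$, whose entries are the geometric means of the $\lambda_i^{(t)}$ over $t\in v$. Write $\bL_{r'}=\diag(a_i)$ and $\bL_{r''}=\diag(b_i)$. If all the $\bU_t$ were equal, the eigenvalues of $\bC_\nu^{(\ell)}$ would be
\[
\hat\lambda_i=\bC_\nu(a_i,b_i).
\]
This is $\sqrt{a_ib_i}$ for $\bS^{(\ell)}$ and $\frac12\sqrt{a_ib_i}\log(a_i/b_i)$ for $\bF^{(\ell)}$.

\begin{definition}[Aligned sequence]\label{def:aligned}
Let $\bU=[\psi_1,\ldots,\psi_N]$ be orthogonal, fix $j$, and let $0<\epsilon\le\eta\le2$. The sequence is $(\epsilon,\eta,\kappa)$-aligned if, for every $t$,
\[
\|\psi_j^{(t)}-\psi_j\|\le\epsilon,\qquad\|\bU_t-\bU\|\le\eta,\qquad\kappa^{-1}\bI\preceq\bW_t\preceq\bI.
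\]
Its residual is $\|(\bC_\nu^{(\ell)}-\hat\lambda_j\bI)\psi_j\|$.
\end{definition}

The setting of \cite[Theorem~4]{SWT} is $\ell=1$, $\bU=\bU_1$ and $\eta=\epsilon$. For $\eta=2$ the second condition is vacuous, so only one eigenvector is constrained.

\subsection{Linear majorants}

Iterating a norm estimate for two operators would lose a factor at every level. We use order inequalities instead, since they compose without loss.

\begin{proposition}\label{prop:step}
Let $\bA,\bB$ be SPD, let $\bL'=\diag(a_i)$ and $\bL''=\diag(b_i)$ be any positive diagonal matrices, and let $G$ denote either $\bH_u$ or the geometric mean. Put $\bL=G(\bL',\bL'')$ and
\[
\bX_1=(\bL')^{-1/2}\bA(\bL')^{-1/2},\quad \bX_2=(\bL'')^{-1/2}\bB(\bL'')^{-1/2},\quad \bX=\bL^{-1/2}G(\bA,\bB)\bL^{-1/2}.
\]
Then, for both signs,
\[
\bX^{\pm1}\preceq\bM'\circ\bX_1^{\pm1}+\bM''\circ\bX_2^{\pm1},
\]
where $\bM',\bM''\succeq0$ and $\bM'[i,i]+\bM''[i,i]=1$. For $\bH_u$, with $h_i=\bH_u(a_i,b_i)$ and $\theta_i=(1-u)h_i/a_i$, these matrices are
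\[
\bM'[i,k]=\sqrt{\theta_i\theta_k},\qquad\bM''[i,k]=\sqrt{(1-\theta_i)(1-\theta_k)}.
\]
For the geometric mean, they are
\[
\bM'[i,k]=\bM''[i,k]=\frac12\sech\Big(\frac14\log\frac{a_ib_k}{b_ia_k}\Big).
\]
\end{proposition}

\begin{proof}
Consider $\bH_u$, and note that $1-\theta_i=uh_i/b_i$. Let $\bV$ be the $2N\times N$ isometry obtained by stacking $\diag(\sqrt{\theta_i})$ on $\diag(\sqrt{1-\theta_i})$, and let $\bZ=\bX_1\oplus\bX_2$. The definition of $\bH_u$ gives $\bX^{-1}=\bV^\top\bZ^{-1}\bV$, which is the claim for $\bX^{-1}$, with equality. The block matrix
\[
\begin{pmatrix}\bV^\top\bZ\bV&\bI\\ \bI&\bV^\top\bZ^{-1}\bV\end{pmatrix}
\]
is the Gram matrix of $[\bZ^{1/2}\bV,\bZ^{-1/2}\bV]$. Taking a Schur complement yields $\bX\preceq\bV^\top\bZ\bV$, which is the claim for $\bX$.

Without the normalization, this last inequality reads
\begin{equation}\label{eq:tangent}
\bH_u(\bA,\bB)\preceq\Big[(1-u)\frac{h_ih_k}{a_ia_k}\Big]_{i,k}\circ\bA+\Big[u\frac{h_ih_k}{b_ib_k}\Big]_{i,k}\circ\bB.
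\end{equation}
Integrate against $\beta_{1/2}$. The left side becomes $\bA\#\bB$, and both coefficient matrices remain positive semi-definite. With $x_i=b_i/a_i$, the number
\[
u\frac{h_ih_k}{b_ib_k}=\frac{u}{((1-u)x_i+u)((1-u)x_k+u)}
\]
is the divided difference of $x\mapsto\bH_u(1,x)$ at $x_i,x_k$. Its integral is therefore the divided difference of $\sqrt x$, namely $1/(\sqrt{x_i}+\sqrt{x_k})$. Restoring the normalization multiplies this by $(x_ix_k)^{1/4}$ and gives the stated $\bM''$. Since $\beta_{1/2}$ is invariant under $u\mapsto1-u$, the matrix $\bM'$ is obtained by replacing each $x_i$ with $1/x_i$, which changes nothing. This proves the claim for $\bX$. Applying it to the inverses of $\bA,\bB,\bL',\bL''$ gives the claim for $\bX^{-1}$, with the same $\bM'$ and $\bM''$.
\end{proof}

We return to the tree and fix $u$. From now on $a_i,b_i,h_i,\theta_i$ refer to the root, and
\[
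\bH=\bH_u(\bS_{r'},\bS_{r''}),\quad\bL=\diag(h_i),\quad\bX=\bL^{-1/2}\bH\bL^{-1/2},\quad\bX_t=\bL_t^{-1/2}\bW_t\bL_t^{-1/2}.
\]
Apply Proposition~\ref{prop:step} with $\bH_u$ at the root and with the geometric mean at all other internal nodes, using the diagonal matrices $\bL_v$. Let $\bM_t$ be the entrywise product of the coefficient matrices along the path from $r$ to $t$. The Schur product theorem gives
\begin{equation}\label{eq:major}
\bX^{\pm1}\preceq\sum_{t=1}^{2n}\bM_t\circ\bX_t^{\pm1},\qquad\bM_t\succeq0,\qquad\sum_{t=1}^{2n}\bM_t\circ\bI=\bI.
\end{equation}

\subsection{Weights of the time frames}

Let $(D_t)_{t\in w}$ be real numbers on a dyadic block $w$ of length $n$. Denote their average over a sub-block $v$ by $D_v$, and define
\begin{equation}\label{eq:rho}
d_v=\frac{D_{v'}-D_{v''}}2,\qquad\rho_t=\prod_{v:\ t\in v\subseteq w,\ |v|\ge2}\sech(d_v/2).
\end{equation}
For fixed $i,j$, take $D_t=\log(\lambda_j^{(t)}/\lambda_i^{(t)})$ and $w=r'$ or $w=r''$. Then $D_v=\log(\bL_v[j,j]/\bL_v[i,i])$, so
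\begin{equation}\label{eq:entries}
\bM_t[i,j]=\frac{\rho_t}{n}\times
\begin{cases}\sqrt{\theta_i\theta_j},&t\in r',\\ \sqrt{(1-\theta_i)(1-\theta_j)},&t\in r''.\end{cases}
\end{equation}
The next inequality is the source of the exponent $\alpha$.

\begin{proposition}\label{prop:scalar}
If $|D_t|\le\log\kappa$ for all $t\in w$, then
\[
\frac1n\sum_{t\in w}4\rho_t^2\sinh^2(D_t/2)\le2\Gamma_\ell^2\cosh D_w.
\]
\end{proposition}

\begin{proof}
Recall that $\cosh^2(d/2)=(1+\cosh d)/2$. We have $\cosh(sd)\le K\cosh^2(d/2)$ for all real $d$ in the two cases
\[
(s,K)=(1,2)\qquad\text{and}\qquad(s,K)=(1/\sqrt2,1).
\]
The first is immediate. The second follows by comparing Taylor coefficients, because $2^{-k}\le1/2$ for $k\ge1$. At every internal node, therefore,
\[
\sech^2(d_v/2)\,\frac{\cosh(sD_{v'})+\cosh(sD_{v''})}2=\frac{\cosh(sd_v)}{\cosh^2(d_v/2)}\cosh(sD_v)\le K\cosh(sD_v).
\]
Induction on the height gives $\frac1n\sum_t\rho_t^2\cosh(sD_t)\le K^{\ell-1}\cosh(sD_w)\le K^{\ell-1}\cosh D_w$. Also,
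\[
4\sinh^2(D_t/2)\le e^{|D_t|}\le2\kappa^{1-s}\cosh(sD_t).
\]
The factor $\kappa^{1-s}K^{\ell-1}$ equals $2^{\ell-1}$ in the first case and $\kappa^{2\alpha}$ in the second.
\end{proof}

\section{Illustrative Toy Example}\label{sec:toy}

The geometric mean is known to be discontinuous at singular matrices. The following quantitative version of this fact shows how a small eigenvalue affects the leading component.

Let $\bA=\diag(1,m)$ with $0<m<1$, and let $\bB=\bQ\bA\bQ^\top$, where $\bQ$ is the rotation by $\phi\in(0,\pi/2)$. The matrix $\bA^{-1}\bB$ has determinant $1$ and trace $2+(1-m)^2\sin^2\phi/m$. Its eigenvalues are thus $e^{\pm2\xi}$, where
\begin{equation}\label{eq:xi}
\sinh\xi=\frac{(1-m)\sin\phi}{2\sqrt m}.
\end{equation}
Linear interpolation of $x^p$ at these two points gives
\[
\bA\#_p\bB=\frac{\sinh(2(1-p)\xi)\,\bA+\sinh(2p\xi)\,\bB}{\sinh2\xi},\qquad\bA\#\bB=\frac{\bA+\bB}{2\cosh\xi}.
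\]
Take $\bW_1=\bA$ and $\bW_2=e^{-2}\bB$, so that $\hat\lambda_1=e^{-1}$ for both $\bS$ and $\bF$. Then $\bS_p=e^{-2p}\bA\#_p\bB$, and \eqref{eq:forms} yields
\[
e\,\bS=\frac{\bA+\bB}{2\cosh\xi},\qquad e\,\bF=\frac{\bA+\bB}{2\cosh\xi}+\frac{\xi}{\sinh\xi}\,\frac{\bA-\bB}2.
\]
We have $\bB[1,1]=1-q$ with $q=(1-m)\sin^2\phi\in(0,1)$. Hence
\[
1-e\,\bS[1,1]\ge1-e\,\bF[1,1]\ge(1-q/2)(1-\sech\xi),
\]
and so
\begin{equation}\label{eq:toy}
\|(\bC-\hat\lambda_1\bI)e_1\|\ge\frac{1-\sech\xi}{2e}\qquad\text{for }\bC\in\{\bS,\bF\}.
\end{equation}

\begin{remark}\label{rem:counter}
For the pair $\bA,\bB$, the bound in \cite[Theorem~3]{SWT} would give $\|(\bA\#\bB-\bI)e_1\|\le\|\bQ e_1-e_1\|\le\phi$. However, for any fixed $\phi$, we have $\|\bA\#\bB\|\le\sech\xi\to0$ as $m\to0$, so the left side tends to $1$. The proof in \cite{SWT} bounds the norm of the inverse of $(\bW_2\bW_1^{-1})^{1/2}+s\bI$, $s>0$, using the smallest eigenvalue of this matrix. That step fails because the matrix need not be normal. Our proofs do not use the stability theorems of \cite{SWT}.
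\end{remark}

\section{Spectral Analysis}\label{sec:analysis}

We first treat two operators, then arbitrary levels, and finally the lower bounds.

\subsection{Weakly Common Components of Two Operators}

\begin{theorem}\label{thm:two}
Let $\ell=1$, suppose that $\|\bU_2-\bU_1\|\le\epsilon$, and let $\mu$ be the smallest eigenvalue of $\bW_1+\bW_2$. Then
\[
\big\|\bC_\nu(\bW_1,\bW_2)-\bU_1\diag(\hat\lambda_1,\ldots,\hat\lambda_N)\bU_1^\top\big\|\le|\nu|\Big(3\epsilon+\frac{2\epsilon^2}{\mu}\Big).
\]
In particular, if $\bW_1,\bW_2\succeq\kappa^{-1}\bI$, then for every $j$,
\[
\Big\|\Big(\bF-\frac12\sqrt{\lambda_j^{(1)}\lambda_j^{(2)}}\,\log\frac{\lambda_j^{(1)}}{\lambda_j^{(2)}}\,\bI\Big)\psi_j^{(1)}\Big\|\le\frac\pi2\,(3\epsilon+\kappa\epsilon^2).
\]
\end{theorem}

Thus, for $\epsilon\le\mu$, the constant in \cite[Theorem~4]{SWT} can be taken to be $8$. Since the estimate is in operator norm, Weyl's inequality also matches the whole spectrum of $\bC_\nu$ to the numbers $\hat\lambda_i$, with multiplicities and with the same error.

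\begin{proof}
If $0\preceq\bD\preceq\bI$, then subtracting $\bI/2$ from $\bD$ shows that
\begin{equation}\label{eq:rotate}
\|\bU_2\bD\bU_2^\top-\bU_1\bD\bU_1^\top\|\le2\epsilon\|\bD-\bI/2\|\le\epsilon.
\end{equation}
Suppose first that $u\ge1/2$, and put
\[
\bA=\frac{\bW_1}{1-u},\quad\bB=\frac{\bW_2}u,\quad\bB_0=\frac{\bU_1\bL_2\bU_1^\top}u,\quad\bE=\bB-\bB_0,\quad\bT=\bA(\bA+\bB_0)^{-1}.
\]
Since $\bA$ and $\bB_0$ commute, $\bT$ is symmetric and $\|\bT\|\le1$. The mean $\bH_u(\bW_1,\bW_2)$ is the parallel sum $\bA-\bA(\bA+\bB)^{-1}\bA$. Replacing $\bB$ by $\bB_0$ in this expression gives $\bU_1\bH_u(\bL_1,\bL_2)\bU_1^\top$. Two applications of the resolvent identity now yield
\[
\bH_u(\bW_1,\bW_2)-\bU_1\bH_u(\bL_1,\bL_2)\bU_1^\top=\bT\bE\bT-\bT\bE(\bA+\bB)^{-1}\bE\bT.
\]
Here $\|\bE\|\le\epsilon/u$ by \eqref{eq:rotate}, and $\bA+\bB\succeq(\mu/u)\bI$ because $1-u\le u$. The right side therefore has norm at most $(\epsilon+\epsilon^2/\mu)/u\le2\epsilon+2\epsilon^2/\mu$.

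For $u<1/2$, exchange the roles of the two matrices. This gives the same bound with $\bU_2$ in place of $\bU_1$, and returning to $\bU_1$ costs at most $\epsilon$ by \eqref{eq:rotate}. Integration against $\nu$ proves the first claim. The second follows from $\mu\ge2/\kappa$.
\end{proof}

\subsection{Weakly Common Components of a Sequence}

The first bound for a general level depends only on how $\psi_j$ is distributed over the spectrum of each frame. Define
\[
\delta_j^2=\max_t\sum_{k=1}^N\langle\psi_j,\psi_k^{(t)}\rangle^2\,\frac{(\lambda_k^{(t)}-\lambda_j^{(t)})^2}{\lambda_k^{(t)}\lambda_j^{(t)}}.
\]

\begin{theorem}\label{thm:one}
At every level $\ell$, we have $\|(\bC_\nu^{(\ell)}-\hat\lambda_j\bI)\psi_j\|\le|\nu|\,\delta_j$. For an $(\epsilon,2,\kappa)$-aligned sequence, $\delta_j\le\sqrt\kappa\,\epsilon$.
\end{theorem}

\begin{proof}
After an orthogonal conjugation, we may assume that $\bU=\bI$. Since $\bH\preceq\bI$,
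\[
\|(\bH-h_j\bI)e_j\|^2\le\|\bH^{-1/2}(\bH-h_j\bI)e_j\|^2=h_j\,(\bX+\bX^{-1}-2\bI)[j,j].
\]
By \eqref{eq:major} and $h_j\le1$, this is at most a convex combination of the numbers
\[
(\bX_t+\bX_t^{-1}-2\bI)[j,j]=\sum_k\bU_t[j,k]^2\Big(\frac{\lambda_k^{(t)}}{\lambda_j^{(t)}}+\frac{\lambda_j^{(t)}}{\lambda_k^{(t)}}-2\Big)\le\delta_j^2.
\]
Integration in $u$ proves the first claim. The last bracket vanishes for $k=j$ and is at most $\kappa$ otherwise. The second claim follows from
\[
\sum_{k\ne j}\bU_t[j,k]^2=1-\bU_t[j,j]^2\le2-2\bU_t[j,j]=\|\psi_j^{(t)}-\psi_j\|^2.\qedhere
\]
\end{proof}

\begin{remark}
If $\psi_j$ overlaps only with eigenvectors of $\bW_t$ whose eigenvalues are within a factor $c$ of $\lambda_j^{(t)}$, the same proof gives $\delta_j\le\sqrt c\,\epsilon$, regardless of $\kappa$. This is a rigorous counterpart of the empirical observation in \cite[Remark~2]{SWT} that only nearby eigenvalues matter in practice.
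\end{remark}

The factor $\sqrt\kappa$ improves when the other eigenvectors are aligned too. The following theorem is our main result.

\begin{theorem}\label{thm:main}
For every level $\ell$ and every $(\epsilon,\eta,\kappa)$-aligned sequence,
\[
\|(\bC_\nu^{(\ell)}-\hat\lambda_j\bI)\psi_j\|\le|\nu|\,\min\big\{1,\ \sqrt\kappa\,\epsilon,\ (2\Gamma_\ell+3\kappa\eta)\,\epsilon\big\},
\]
where $\Gamma_\ell\le\kappa^{(2-\sqrt2)/4}$ is defined in \eqref{eq:alpha}.
\end{theorem}

Informally, the linear part of the error grows at most like the square root of the number of frames, and it saturates at order $\kappa^\alpha\epsilon$. The quadratic part does not accumulate.

\begin{proof}
Assume again that $\bU=\bI$, and fix $u$. The bound $1$ follows from $0\prec\bH\preceq\bI$ and $0<h_j\le1$, and the bound $\sqrt\kappa\,\epsilon$ is Theorem~\ref{thm:one}. We prove the third bound in three steps.

\emph{Step 1: the leaves.} Put $\bR_t=\bU_t-\bI$ and $\bK_t=(\bR_t-\bR_t^\top)/2$. Orthogonality gives $\bR_t+\bR_t^\top=-\bR_t\bR_t^\top$ and $\|\bR_t^\top e_j\|=\|\bR_te_j\|\le\epsilon$. In particular, $\|\bK_te_j\|\le\epsilon$. For a fixed $t$, let
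\[
\bP=\bL_t^{-1/2}\bR_t\bL_t^{1/2},\quad\bQ=\bL_t^{1/2}\bR_t\bL_t^{-1/2},\quad\bJ_t=\bL_t^{-1/2}\bK_t\bL_t^{1/2}-\bL_t^{1/2}\bK_t\bL_t^{-1/2}.
\]
Then $2\bJ_t=\bP+\bP^\top-\bQ-\bQ^\top$ and $\bP+\bQ^\top=-\bP\bQ^\top$. Consequently,
\begin{align*}
\bX_t&=(\bI+\bP)(\bI+\bP)^\top=\bI+\bJ_t+\bP\bP^\top-\tfrac12(\bP\bQ^\top+\bQ\bP^\top),\\
\bX_t^{-1}&=(\bI+\bQ)(\bI+\bQ)^\top=\bI-\bJ_t+\bQ\bQ^\top-\tfrac12(\bP\bQ^\top+\bQ\bP^\top).
\end{align*}
Since $-(\bP\bQ^\top+\bQ\bP^\top)\preceq\bP\bP^\top+\bQ\bQ^\top$, we obtain
\begin{equation}\label{eq:leaf}
\bX_t^{\pm1}\preceq\bI\pm\bJ_t+\bDel_t,\qquad\bDel_t=\tfrac32(\bP\bP^\top+\bQ\bQ^\top).
\end{equation}
The norms $\|\bP\|$ and $\|\bQ\|$ are at most $\sqrt\kappa\,\eta$, while $\|\bP^\top e_j\|$ and $\|\bQ^\top e_j\|$ are at most $\sqrt\kappa\,\epsilon$. Thus $\|\bDel_t\|\le3\kappa\eta^2$ and $\bDel_t[j,j]\le3\kappa\epsilon^2$.

\emph{Step 2: the quadratic part.} Let $\bJ=\sum_t\bM_t\circ\bJ_t$ and $\bDel=\sum_t\bM_t\circ\bDel_t$. By \eqref{eq:major}, we have $0\preceq\bDel\preceq3\kappa\eta^2\bI$ and $\bDel[j,j]\le3\kappa\epsilon^2$. Combining \eqref{eq:major} and \eqref{eq:leaf} with $\bX+\bX^{-1}\succeq2\bI$ gives
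\[
\bI+\bJ-\bDel\preceq2\bI-\bX^{-1}\preceq\bX\preceq\bI+\bJ+\bDel.
\]
Hence $\bX-\bI-\bJ=\bDel^{1/2}\bZ\bDel^{1/2}$ for some $\bZ$ with $\|\bZ\|\le1$, and
\[
\|(\bX-\bI-\bJ)e_j\|\le\sqrt{\|\bDel\|\,\bDel[j,j]}\le3\kappa\eta\epsilon.
\]
Since $\bH-\bL=\bL^{1/2}(\bX-\bI)\bL^{1/2}$ and $\bL\preceq\bI$ is diagonal, it follows that
\begin{equation}\label{eq:expansion}
\|(\bH-h_j\bI)e_j-z_u\|\le3\kappa\eta\epsilon,\qquad z_u=\bL^{1/2}\bJ\bL^{1/2}e_j.
\end{equation}

\emph{Step 3: the linear part.} Fix $i$ and let $D_t=\log(\lambda_j^{(t)}/\lambda_i^{(t)})$. Then $|D_t|\le\log\kappa$ and $\bJ_t[i,j]=2\sinh(D_t/2)\bK_t[i,j]$. By \eqref{eq:entries},
\begin{equation}\label{eq:linear}
z_u[i]=\frac1n\sum_{t=1}^{2n}g_t\,\bK_t[i,j],\qquad g_t=2\sqrt{h_ih_j\theta_i\theta_j}\,\rho_t\sinh(D_t/2)\quad(t\in r'),
\end{equation}
with $1-\theta_i$ and $1-\theta_j$ in place of $\theta_i$ and $\theta_j$ for $t\in r''$. We have $e^{D_{r'}}=a_j/a_i=h_j\theta_i/(h_i\theta_j)$, so Proposition~\ref{prop:scalar} gives
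\[
\frac1n\sum_{t\in r'}g_t^2\le2\Gamma_\ell^2\,h_ih_j\theta_i\theta_j\cosh D_{r'}=\Gamma_\ell^2(h_j^2\theta_i^2+h_i^2\theta_j^2)\le\Gamma_\ell^2(\theta_i+\theta_j).
\]
In the same way, $r''$ contributes at most $\Gamma_\ell^2(2-\theta_i-\theta_j)$. Thus $\frac1n\sum_tg_t^2\le2\Gamma_\ell^2$ for every $i$. Applying the Cauchy--Schwarz inequality in \eqref{eq:linear} and summing over $i$, we get
\[
\|z_u\|^2\le2\Gamma_\ell^2\cdot\frac1n\sum_{t=1}^{2n}\|\bK_te_j\|^2\le4\Gamma_\ell^2\epsilon^2.
\]
Together with \eqref{eq:expansion}, this proves the bound for $\bH$. Integration against $\nu$ completes the proof.
\end{proof}

\subsection{Optimality}

Fix one of the operators $\bS^{(\ell)}$ and $\bF^{(\ell)}$. Let $\mathcal E_\ell(\epsilon,\eta,\kappa)$ be the supremum of its residual over all dimensions and all $(\epsilon,\eta,\kappa)$-aligned sequences.

\begin{theorem}\label{thm:lower}
Let $\kappa\ge16$ and $0<\epsilon\le\eta\le2$. For either operator and every $\ell$,
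\begin{equation}\label{eq:low1}
\mathcal E_\ell(\epsilon,\eta,\kappa)\gtrsim\min\{1,\ \sqrt\kappa\,\epsilon,\ \kappa\eta\epsilon\}.
\end{equation}
If $\ell\log\ell\le\log\kappa$ or $\ell\ge13\log^2\kappa$, then
\begin{equation}\label{eq:low2}
\mathcal E_\ell(\epsilon,\eta,\kappa)\asymp\min\big\{1,\ \sqrt\kappa\,\epsilon,\ (\Gamma_\ell+\kappa\eta)\,\epsilon\big\}.
\end{equation}
\end{theorem}

Taking $\eta=\epsilon$ or $\eta=2$, and $\ell=1$ or $\ell\to\infty$, gives the table in the introduction. In particular, the exponent $\alpha$ cannot be lowered. For $\ell=1$, the examples below have $\bU\in\{\bU_1,\bU_2\}$, so both terms in Theorem~\ref{thm:two} are necessary as well.

\begin{proof}
\emph{The quadratic part.} Put $x=\min\{1,\sqrt\kappa\,\epsilon\}$, $y=\min\{1,\sqrt\kappa\,\eta\}$ and $m=e^2/\kappa<1/2$. Then $x\le y$, and the right side of \eqref{eq:low1} equals $xy$. In $\mathbb R^3$, let $\Pi$ be the plane spanned by $e_3$ and the unit vector
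\[
\zeta=(x/y)e_1+\sqrt{1-x^2/y^2}\,e_2.
\]
Let $\bQ$ fix $\Pi^\perp$ and rotate $\Pi$ by the acute angle $\phi$ with $2\sin(\phi/2)=y/\sqrt\kappa$. Then $\|\bQ-\bI\|\le\eta$ and $\|\bQ e_1-e_1\|=x/\sqrt\kappa\le\epsilon$. With $\bA=\diag(1,1,m)$, set
\[
\bW_t=\bA\quad(t\in r'),\qquad\bW_t=e^{-2}\bQ\bA\bQ^\top\quad(t\in r'').
\]
This sequence is $(\epsilon,\eta,\kappa)$-aligned with $\bU=\bI$ and $j=1$. The matrices $\bS_{r'}$ and $\bS_{r''}$ are the two displayed ones, and $\hat\lambda_1=e^{-1}$ for both operators.

On $\Pi^\perp$, both operators equal $e^{-1}$. On $\Pi$ we have the example of Section~\ref{sec:toy}, with leading eigenvector $\zeta$. Since $\sin\phi\ge y/(2\sqrt\kappa)$, formula \eqref{eq:xi} gives $\sinh\xi\ge y/(8e)$, and hence $1-\sech\xi\gtrsim y^2$. By \eqref{eq:toy}, the residual of $e_1$ is $\gtrsim(x/y)y^2=xy$. This proves \eqref{eq:low1}.

\emph{The linear part.} The upper bound in \eqref{eq:low2} is Theorem~\ref{thm:main}. If $\kappa\epsilon^2\ge1$, the lower bound follows from \eqref{eq:low1}, so assume that $\kappa\epsilon^2<1$. We construct a sequence for which the Cauchy--Schwarz inequality in Step~3 is tight, up to a constant, for all $i\neq j$ at once.

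Label the elements of $r'$ lexicographically by $\Omega=\{-1,1\}^{\ell-1}$, so that dyadic blocks are obtained by fixing initial coordinates. For $f:\Omega\to[0,\log\kappa]$ with mean $\bar f$, let $\rho_t$ be the weights \eqref{eq:rho} of $D_t=f(t)$, and put
\begin{equation}\label{eq:sigma}
g(t)=2e^{-\bar f/2}\rho_t\sinh(f(t)/2),\qquad\sigma=\Big(\frac1n\sum_{t\in\Omega}g(t)^2\Big)^{1/2}.
\end{equation}
By Proposition~\ref{prop:extremal} in the appendix, we can choose $f$ with $\sigma\ge\Gamma_\ell/6$.

Take $N=n+1$, index the coordinates by $\{0\}\cup\Omega$, and let $\bU=\bI$ and $j=0$. For $t,i\in\Omega$, write $ti$ for the coordinatewise product. For $t\in r'$, set
\[
\lambda_0^{(t)}=1,\qquad\lambda_i^{(t)}=e^{-f(ti)},\qquad\zeta_t=\frac1{\sigma\sqrt n}\sum_{i\in\Omega}g(ti)\,e_i.
\]
The vector $\zeta_t$ has unit norm and is orthogonal to $e_0$. Let $\bU_t$ be the plane rotation taking $e_0$ to $\cos\phi\,e_0+\sin\phi\,\zeta_t$, where now $2\sin(\phi/2)=\epsilon$. Then $\|\bU_t-\bI\|=\epsilon$ and $\bK_te_0=\sin\phi\,\zeta_t$. For $t\in r''$, set $\bU_t=\bI$ and $\bL_t=\diag(1,e^{-\bar f},\ldots,e^{-\bar f})$. The resulting sequence is $(\epsilon,\epsilon,\kappa)$-aligned.

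Here $\bL_{r'}=\bL_{r''}$, so $h_0=1$, $h_i=e^{-\bar f}$ and $\theta_0=\theta_i=1-u$. The map $t\mapsto ti$ permutes the dyadic blocks, so the weights of $D_t=f(ti)$ are $\rho_{ti}$. Formula \eqref{eq:linear} therefore gives $z_u[0]=0$ and
\[
z_u[i]=\frac{1-u}n\sum_{t\in\Omega}\frac{g(ti)^2\sin\phi}{\sigma\sqrt n}=\frac{(1-u)\,\sigma\sin\phi}{\sqrt n}\qquad(i\in\Omega).
\]
By Proposition~\ref{prop:forms}, $\int(1-u)\,d\nu=1/2$ for both operators. We integrate \eqref{eq:expansion}, with $\eta=\epsilon$, and use $\sin\phi\ge\epsilon/2$ and $3|\nu|\le5$ to obtain
\[
\mathcal E_\ell(\epsilon,\eta,\kappa)\ge\frac{\sigma\sin\phi}2-5\kappa\epsilon^2\ge\frac{\Gamma_\ell\,\epsilon}{24}-5\kappa\epsilon^2.
\]
Since $\kappa\epsilon^2<1$, the bound \eqref{eq:low1} implies $\mathcal E_\ell\gtrsim\kappa\epsilon^2$. Hence $\mathcal E_\ell\gtrsim\Gamma_\ell\,\epsilon$. Adding this to \eqref{eq:low1} proves \eqref{eq:low2}.
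\end{proof}

\begin{remark}
The normalization $\|\bW_t\|=1$ of \cite{SWT} does not affect these lower bounds. It can be achieved by adjoining one common eigenvector with eigenvalue $1$.
\end{remark}

\section{Conclusions}\label{sec:conc}

The residuals of weakly common components in RMRA can be bounded without reference to spectral gaps, the dimension or the number of time frames. For two operators with close eigenbases, the smallest eigenvalue matters only at second order. In a deep tree it also enters at first order, through the factor $\kappa^{(2-\sqrt2)/4}$. When only one eigenvector is weakly common, the factor is $\sqrt\kappa$. Each of these rates is attained.

Two questions remain open. For the levels between the two ranges of Theorem~\ref{thm:lower}, our upper bound holds, but we do not claim that $\Gamma_\ell$ is the best linear coefficient. Also, our extremal examples are general SPD matrices, and diffusion operators built from smoothly evolving manifolds may satisfy better bounds.

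\appendix
\section{Additional Statements}

The first statement gives the representations \eqref{eq:forms}. The one for $\bS_p$ is classical \cite{KA}.

\begin{proposition}[Integral forms of $\bS_p$ and $\bF_p$]\label{prop:forms}
For $0<p<1$, let
\[
d\beta_p=\frac{\sin\pi p}\pi\,u^{p-1}(1-u)^{-p}\,du,\qquad s_p(u)=\pi\cot\pi p+\log\frac u{1-u},\qquad d\nu_p=-p\,s_p\,d\beta_p.
\]
Then $\beta_p$ is a probability measure and \eqref{eq:forms} holds. Moreover, $\int(1-u)\,d\beta_p=1-p$ and $\int(1-u)\,d\nu_p=p$.
\end{proposition}

\begin{proof}
The measure $\beta_p$ is the beta distribution with parameters $p$ and $1-p$, whose mean is $p$. For $x>0$, the substitution $y=u/(1-u)$ gives
\[
\int\bH_u(1,x)\,d\beta_p(u)=\frac{\sin\pi p}\pi\int_0^\infty\frac x{x+y}\,y^{p-1}\,dy=x^p.
\]
Apply this to $\bZ=\bA^{-1/2}\bB\bA^{-1/2}$ and multiply by $\bA^{1/2}$ on both sides to get the formula for $\bS_p$. The logarithm commutes with similarities, so $\bF_p=\log(\bA\bS_p^{-1})\bS_p$, as in \cite[Proposition~1]{SWT}. Since $\bA\bS_p^{-1}=\bA^{1/2}\bZ^{-p}\bA^{-1/2}$, we find
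\[
\bF_p=-p\,\bA^{1/2}(\log\bZ)\bZ^p\bA^{1/2}=-p\,\partial_p\bS_p.
\]
The function $s_p$ is the logarithmic derivative in $p$ of the density of $\beta_p$. Differentiation under the integral is justified by dominated convergence, and it gives $\bF_p=\bC_{\nu_p}(\bA,\bB)$ and $\int(1-u)\,d\nu_p=p$. Differentiating $\int d\beta_p=1$ twice gives $\int s_p^2\,d\beta_p=\pi^2/\sin^2\pi p$. The bound on $|\nu_p|$ follows from the Cauchy--Schwarz inequality.
\end{proof}

The second statement supplies the log-eigenvalues used in Theorem~\ref{thm:lower}.

\begin{proposition}[Extremal sequences]\label{prop:extremal}
Let $\kappa\ge16$ and $\Lambda=\log\kappa$. If $\ell\log\ell\le\Lambda$ or $\ell\ge13\Lambda^2$, then there is a function $f:\{-1,1\}^{\ell-1}\to[0,\Lambda]$ for which the quantity $\sigma$ in \eqref{eq:sigma} is at least $\Gamma_\ell/6$.
\end{proposition}

\begin{proof}
Put $k=\ell-1$. Choose integers $1\le n_0\le n_1$, and let $d=\Lambda/n_1$. Let $Y_q=n_0+t_1+\dots+t_q$ be a simple random walk, and let $\tau\ge0$ be its first hitting time of $\{0,n_1\}$. Define
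\[
f(t_1,\ldots,t_k)=d\,Y_{\min\{\tau,k\}}.
\]
The stopped walk is a martingale, so the average of $f$ over the block determined by $t_1,\ldots,t_q$ is $d\,Y_{\min\{\tau,q\}}$. Hence $\bar f=dn_0$ and $\rho_t=\sech(d/2)^{\min\{\tau,k\}}$. On the event $\mathcal G=\{\tau\le k,\ Y_\tau=n_1\}$ we have $4\sinh^2(f/2)=\kappa(1-1/\kappa)^2$. Therefore,
\begin{equation}\label{eq:walk}
\sigma^2\ge\Big(\frac{15}{16}\Big)^2\kappa\,e^{-dn_0}\;\mathbb E\big[\sech(d/2)^{2\tau}\,\mathbf 1_{\mathcal G}\big].
\end{equation}

Suppose that $\ell\log\ell\le\Lambda$. Take $n_0=1$ and $n_1=\ell$, so that $e^{-d}\le1/\ell$ and $\kappa e^{-d}=e^{kd}$. The path with $k$ upward steps lies in $\mathcal G$ and has probability $2^{-k}$. Thus
\[
\sigma\ge\frac{15}{16}\,2^{k/2}(1+e^{-d})^{-k}\ge\frac{15}{16e}\,2^{k/2}\ge\frac{\Gamma_\ell}3.
\]

Suppose now that $\ell\ge13\Lambda^2$, so that $k\ge12\Lambda^2$. Take $n_1=\lceil\Lambda^{3/2}\rceil$ and $n_0=\lceil1/d\rceil$. Since $\Lambda\ge\log16$, we have
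\[
d^2\le1/\Lambda<1,\qquad1\le dn_0\le2,\qquad n_0\le n_1,\qquad n_1^2\le\tfrac32\Lambda^3.
\]
Define $\omega>0$ by $\cosh\omega=\cosh^2(d/2)$. The proof of Proposition~\ref{prop:scalar} shows that $\omega\ge d/\sqrt2$. In the other direction,
\[
\omega\le2\sinh(\omega/2)=\sqrt2\sinh(d/2)\le\min\{1,\ d(1+d^2)/\sqrt2\}.
\]
It follows that $\omega n_1\le(\Lambda+1)/\sqrt2$ and $\tanh\omega\ge\omega\tanh1\ge d/2$.

Let $\widetilde{\mathbb P}$ be the law under which the steps are independent and equal $\pm1$ with probabilities $e^{\pm\omega}/(2\cosh\omega)$. Comparing the probabilities of each stopped path under the two laws gives
\[
\mathbb E\big[(\cosh\omega)^{-\tau}\mathbf 1_{\mathcal G}\big]=e^{-\omega(n_1-n_0)}\,\widetilde{\mathbb P}(\mathcal G).
\]
Under $\widetilde{\mathbb P}$, both $e^{-2\omega Y_q}$ and $Y_q-q\tanh\omega$ are martingales. Optional stopping yields
\[
\widetilde{\mathbb P}(Y_\tau=0)\le e^{-2\omega n_0}\le e^{-\sqrt2}<\frac14,\qquad
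\widetilde{\mathbb E}\,\tau\le\frac{n_1}{\tanh\omega}\le\frac{2n_1^2}\Lambda\le3\Lambda^2.
\]
By Markov's inequality, $\widetilde{\mathbb P}(\tau>k)\le1/4$, so $\widetilde{\mathbb P}(\mathcal G)\ge1/2$. Substituting into \eqref{eq:walk}, we conclude that
\[
\sigma^2\ge\frac12\Big(\frac{15}{16}\Big)^2e^{-2-1/\sqrt2}\,\kappa^{1-1/\sqrt2}\ge\frac{\kappa^{2\alpha}}{36}\ge\frac{\Gamma_\ell^2}{36}.\qedhere
\]
\end{proof}

\end{document}
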